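# How Often Must a Core Vector Machine Read Its Data? Tight Bounds for Scanning and Sampling Very Large Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Core Vector Machine (CVM) trains a kernel machine by computing a $(1+\varepsilon)$-approximate minimum enclosing ball of $m$ patterns. It stores $O(1/\varepsilon)$ patterns and makes $O(m/\varepsilon)$ pattern reads. We determine how far the number of reads can be reduced by algorithms whose reading order does not depend on the data. This class includes sequential scans and random sampling. For $\varepsilon\le10^{-6}$, every such algorithm with at most $\varepsilon m^{\varepsilon^{1/3}}$ bits of memory needs $m\varepsilon^{-1/3}/100$ reads on some high-dimensional data set, even to estimate the radius. Conversely, an averaged CVM always returns a $(1+\varepsilon)$-approximation, using $O(m\varepsilon^{-1/3})$ reads and $O(1/\varepsilon)$ core vectors in expectation. When $m$ is sufficiently large, the bounds agree up to an absolute constant. We also analyze the original probabilistic speedup, run without early stopping and with tolerance $\theta\le\varepsilon$. For large $m$ and $\theta\le\varepsilon/6$, its radius already converges at the optimal rate. Its ball, however, takes $\Theta(m(\varepsilon^{-1/2}+\theta\varepsilon^{-2}))$ expected reads in the worst case to become a $(1+\varepsilon)$-approximation.

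**Keywords:** kernel methods, minimum enclosing ball, core set, lower bound, pointer jumping

## 1. Introduction

When a training set does not fit in memory, much of the cost of learning lies in reading it repeatedly. Tsang et al. (2005) showed that one-class and two-class L2-SVMs with a constant kernel diagonal are minimum enclosing ball (MEB) problems. Their Core Vector Machine (CVM) solves these by the method of Bădoiu and Clarkson (2002). It keeps a small core set, scans the data for the pattern furthest from the current center, adds that pattern, and recomputes the ball. A $(1+\varepsilon)$-approximation is reached after $O(1/\varepsilon)$ scans, with a working space independent of the number $m$ of patterns.

To avoid the scans, the CVM also uses a *probabilistic speedup*, which takes the furthest pattern in a small random sample (Smola and Schölkopf, 2000). Iterations become cheap, but a rare and important pattern can be missed for a long time. It is thus unclear whether sampling saves anything when the original guarantee is required.

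Accelerated methods offer another route. Carmon et al. (2024) minimize the maximum of $m$ smooth Lipschitz convex functions with $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations, where $\tilde O$ hides logarithmic factors. Their method maintains information about every function. The accompanying oracle lower bound (Carmon et al., 2021) cannot hold for the MEB problem, since with enough memory one reading of the data suffices. Any lower bound on reads must therefore use the restriction on memory.

In this paper, we settle the number of reads on very large data sets for algorithms that choose their reading order independently of the data. There are three results.

1. With at most $\varepsilon m^{\varepsilon^{1/3}}$ bits of memory and $\varepsilon\le10^{-6}$, estimating the radius in high dimension takes $\Omega(m\varepsilon^{-1/3})$ reads (Theorem 1). Randomization and unlimited computation are allowed.
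2. A variant of the CVM attains $O(m\varepsilon^{-1/3})$ expected reads, with no logarithmic factor and with $O(1/\varepsilon)$ expected core vectors (Theorem 2).
3. With tolerance $\varepsilon/6$, no early stopping and large $m$, the original speedup is already optimal for the radius. It is not optimal for the ball. With tolerance $\varepsilon$, it can need $\Omega(m/\varepsilon)$ reads to cover the data, as many as the CVM without sampling (Theorem 3).

The first result is nonvacuous only when $m$ is exponential in $\varepsilon^{-1/3}$. Factors of $\log m$ are then polynomial in $1/\varepsilon$, so their absence from the second result is what makes the exponent tight.

Section 2 fixes the notation and the model. Section 3 proves the lower bound, and Section 4 presents the averaged CVM. The original speedup is analyzed in Section 5. Related work is discussed in Section 6, and Section 7 concludes.

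## 2. The MEB Problem and the Cost of Reading Data

Let $P=\{x_1,\dots,x_m\}$ be points in a Hilbert space, with repetitions allowed, and let $R_*>0$ be the radius of their MEB. A ball $B(c,(1+\varepsilon)R)$ is a *$(1+\varepsilon)$-approximation* if it contains $P$ and $R\le R_*$. In that case $R_*/(1+\varepsilon)\le R\le R_*$. We call any number $R$ in this range an *$\varepsilon$-estimate*. As in the analysis of the CVM, MEBs of core sets are assumed to be computed exactly.

### 2.1 Basic Facts

By duality,

$$R_*^2=\max_\alpha\Big(\sum_i\alpha_i\|x_i\|^2-\Big\|\sum_i\alpha_ix_i\Big\|^2\Big)=\max_\alpha\frac12\sum_{i,j}\alpha_i\alpha_j\|x_i-x_j\|^2,\tag{1}$$

where $\alpha$ ranges over probability vectors. If $Q\subseteq P$ has MEB $B(c,R)$ and optimal weights $\alpha$, then $c=\sum_i\alpha_ix_i$ and

$$\sum_i\alpha_i\|x_i-y\|^2=R^2+\|y-c\|^2\quad\text{for all }y.\tag{2}$$

When proving upper bounds, we scale so that $R_*=1$. For a core set $Q$, define the *gap* $g=1-R^2$ and the *excess* $f(x)=\|x-c\|^2-R^2$. A point outside $B(c,(1+\theta)R)$ is a *violator* for the tolerance $\theta\in(0,1]$. The next estimate is standard (Bădoiu et al., 2002).

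**Lemma 1.** *Adding to $Q$ any subset of $P$ that contains a point of excess $v\ge0$ lowers the gap by at least $v^2/16$.*

*Proof.* Let $B(c',R')$ be the new MEB and $\Delta=R'^2-R^2\le1$. Taking $y=c'$ in (2) gives $\|c'-c\|^2\le\Delta$. Hence $v\le(R'+\sqrt\Delta)^2-R^2=2\Delta+2R'\sqrt\Delta\le4\sqrt\Delta$. ∎

The core set is initialized with one point and the point furthest from it, so that $R\ge1/2$ throughout. Non-violators then have $f\le3\theta$, and violators have $f>\theta/2$. Consequently,

$$\text{adding a violator lowers the gap by at least }\theta^2/64.\tag{3}$$

### 2.2 Oblivious Algorithms

An *oblivious algorithm* with $N$ reads and $S$ bits of memory knows $m$ and $\varepsilon$, and has free access to a random string $\omega$. This string determines indices $i_1,\dots,i_N$. At time $t$, the algorithm replaces its $S$-bit state by an arbitrary function of that state, $t$, $\omega$ and the whole pattern $x_{i_t}$. Its output depends on $\omega$ and the final state.

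Scans, reshuffled epochs, independent samples and data-independent mixtures of these are all oblivious. In particular, the CVM reads its data obliviously, with or without the speedup.

## 3. MEB Problems and Pointer Jumping

**Theorem 1.** *Let $0<\varepsilon\le10^{-6}$ and $1\le S\le\varepsilon m^{\varepsilon^{1/3}}$. Suppose that an oblivious algorithm with $S$ bits returns an $\varepsilon$-estimate with probability at least $2/3$ on every list of $m$ points in $\mathbb R^m$. Then it makes at least $m\varepsilon^{-1/3}/100$ reads.*

We first show that an $\varepsilon$-estimate reveals where a path of length about $\varepsilon^{-1/3}$ ends. We then show that following such a path costs $\Omega(m)$ reads per step.

### 3.1 Viewing Path Length as a MEB Problem

Consider an acyclic directed graph with root $r$, in which every vertex has at most one outgoing edge. Suppose that the path starting at $r$ has $\ell$ vertices. Take orthonormal vectors $e_0$ and $e_u$, one for each vertex $u$. Let $0<b\le\min\{2,4/\ell^2\}$ and $\sigma=\sqrt{2+b}$. The data set consists of

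$$\pm\sqrt2\,e_0,\qquad\sigma e_r,\qquad e_v-e_u\ \text{ for every edge }u\to v,$$

together with any number of copies of the origin.

**Lemma 2.** *This data set has $R_*^2=2+b^2\ell/(4\sigma^2)$.*

*Proof.* Suppose that $\alpha$ puts weight $a$ on $\sigma e_r$. Then $\sum_i\alpha_i\|x_i\|^2\le2+ab$. No edge leaves the vertex set of the path, so the $\ell$ corresponding coordinates of $\sum_i\alpha_ix_i$ sum to at least $\sigma a$. The objective in (1) is therefore at most

$$2+ab-\frac{\sigma^2a^2}{\ell}\le2+\frac{b^2\ell}{4\sigma^2}.$$

For equality, take $a=b\ell/(2\sigma^2)$, and give the $j$th edge of the path the weight $\sigma a(\ell-j)/\ell$. The total weight used is $a(1+\sigma(\ell-1)/2)\le a\ell\le1$. Divide the remainder equally between $\pm\sqrt2e_0$. The weighted mean then equals $\sigma a/\ell$ on every path coordinate and zero elsewhere. ∎

### 3.2 Pointer Jumping with Unread Nodes

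Take a complete $D$-ary tree with $k$ levels. Label each internal node with a pointer to one of its children, and each leaf with a bit. All labels are independent and uniform. The *answer* is the bit reached by following the pointers from the root.

Fix sets of nodes $A_1,\dots,A_J$. A protocol starts from a constant $M_0$ and computes $S$-bit messages $M_1,\dots,M_J$, where $M_j$ is a function of $M_{j-1}$ and the labels on $A_j$. It guesses the answer from $M_J$.

On a root-to-leaf path, the *first gate* is the first internal node outside $A_1$. For $2\le j\le J$, the *$j$th gate* is the first internal node outside $A_j$ that comes after the $(j-1)$th gate. Whether a node is a $j$th gate depends only on it and its ancestors. Hence the sets $G_j$ of $j$th gates are well defined and disjoint, and $G_j\cap A_j=\emptyset$.

The next lemma adapts the lower bound of Viola and Wigderson (2009) to gates of varying depth. The idea of running many copies of a protocol with shared messages comes from their work.

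**Lemma 3.** *Let $\pi$ be the probability that the pointer path has fewer than $J$ gates. For every integer $n\ge1$, the guess is correct with probability at most*

$$\frac12+\pi+\frac{Jn}{D}+(J+1)\tau,\qquad\text{where }\tau=\sqrt{\frac{JS}{2n}}.$$

*Proof.* The bound is affine in $\pi$, so we may condition on all pointers outside the gates. Let $X_j$ denote the pointers on $G_j$, let $Y$ denote the leaf bits, and put $Z_j=(X_{j+1},\dots,X_J,Y)$. Then $M_j$ is a function of $M_{j-1}$, $X_1,\dots,X_{j-1}$ and $Z_j$.

*Step 1: Copying the pointers.* We construct random variables $W_0,\dots,W_J$, with $W_0$ constant. For each $i\le j$, the variable $W_j$ contains copies $X_i^1,\dots,X_i^n$ and messages $M_i^{a_1\cdots a_{i-1}}$ indexed by $[n]^{i-1}$. To pass from $W_{j-1}$ to $W_j$, append the following.

- Copies $X_j^1,\dots,X_j^n$, drawn independently from the conditional law of $X_j$ given $(W_{j-1},Z_j)$.
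- For each $a\in[n]^{j-1}$, the message $M_j^a$ that the protocol computes from $M_{j-1}^{a_1\cdots a_{j-2}}$, from $X_1^{a_1},\dots,X_{j-1}^{a_{j-1}}$, and from $Z_j$.

Replacing $X_j$ by one of its copies preserves its joint law with $(W_{j-1},Z_j)$. By induction, for every $a\in[n]^j$,

$$(X_1^{a_1},\dots,X_j^{a_j},M_j^{a_1\cdots a_{j-1}},Z_j)\ \text{ has the law of }\ (X_1,\dots,X_j,M_j,Z_j).\tag{4}$$

*Step 2: Bounding the information.* Write $I(\cdot\,;\cdot)$ for mutual information in bits. Put $I_j=I(W_j;Z_j)$ and $K_j=I(X_j;W_{j-1},Z_j)$. Since $X_j$ and $Z_j$ are independent and $Z_{j-1}=(X_j,Z_j)$, the chain rule gives

$$I_{j-1}=I(W_{j-1};Z_j)+K_j.$$

The new copies are independent given $(W_{j-1},Z_j)$, so

$$I(X_j^1,\dots,X_j^n;Z_j\mid W_{j-1})\le n\,I(X_j;Z_j\mid W_{j-1})\le nK_j.$$

The new messages occupy $n^{j-1}S$ bits. Thus

$$I_j\le I(W_{j-1};Z_j)+nK_j+n^{j-1}S\le nI_{j-1}+n^{j-1}S.$$

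As $I_0=0$, we obtain

$$I_j\le jn^{j-1}S\le2n^j\tau^2,\qquad K_j\le I_{j-1}\le2n^{j-1}\tau^2.\tag{5}$$

We use (5) through the following fact. Let $U$ have independent uniform coordinates $U_u$, and let a random variable $V$ determine a set $T$ of at most $L$ coordinates. If $\delta_u$ is the total variation distance between the law of $U_u$ given $V$ and the uniform law, then

$$\mathbb E\sum_{u\in T}\delta_u\le\sqrt{L\,I(U;V)/2}.\tag{6}$$

Indeed, for each value of $V$, the relative entropies of the coordinates from uniform sum to at most that of $U$. Pinsker's, the Cauchy–Schwarz and Jensen's inequalities then give (6).

*Step 3: Separating the walks.* A sequence $a\in[n]^j$ defines a walk from the root that uses $X_i^{a_i}$ at its $i$th gate and the fixed pointers elsewhere. It stops at a $(j+1)$th gate or a leaf. Call the empty sequence *live*. Call $(a_1,\dots,a_j)$ live if

- $(a_1,\dots,a_{j-1})$ is live and its walk reaches a $j$th gate $u$; and
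- $X_j^{a_j}(u)\ne X_j^i(u)$ for all $i<a_j$.

Two live sequences of the same length enter different subtrees at the first index where they differ. Their walks therefore end at different nodes.

Choose $a\in[n]^J$ uniformly and independently. By (4), its walk has fewer than $J$ gates with probability $\pi$. Next, consider the event that $a$ ceases to be live at index $j$ because of a repeated pointer. Condition on $V=(W_{j-1},Z_j)$. This determines the $j$th gates reached by live sequences of length $j-1$, which are distinct and number at most $n^{j-1}$. At such a gate $u$, a given copy repeats an earlier one with conditional probability at most $n/D+\delta_u$. By (5) and (6) with $U=X_j$, the event has probability at most $n/D+\tau$. Hence

$$\Pr[a\text{ is not live}]\le\pi+J(n/D+\tau).$$

*Step 4: Guessing the leaves.* The variable $W_J$ determines the live sequences of length $J$, their distinct leaves and their guesses. By (5) and (6) with $U=Y=Z_J$ and $V=W_J$,

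$$\Pr[a\text{ is live and its guess is correct}]\le\tfrac12+\tau.$$

By (4), the guess for $a$ is correct with the same probability as the original guess. Adding the last two bounds proves the lemma. ∎

### 3.3 Proof of Theorem 1

Set

$$k=\lfloor\varepsilon^{-1/3}/5\rfloor\ge20,\qquad J=\lfloor k/4\rfloor,\qquad n=30k^3S,\qquad D=400k^4S.$$

Turn the labeled tree into a graph as follows. Add a separate directed path on $k$ new vertices. Give each internal node an edge to the child it points to, and each leaf with bit 1 an edge to the start of the new path. The path from the root then has $k$ vertices if the answer is 0, and $2k$ if it is 1.

Apply Lemma 2 with $b=1/k^2$. The two possible radii $R_{(0)}$ and $R_{(1)}$ satisfy

$$\frac{R_{(1)}^2}{R_{(0)}^2}=1+\frac1{16k^3+8k+1}\ge1+\frac1{17k^3}\ge1+7\varepsilon.\tag{7}$$

An $\varepsilon$-estimate thus determines the answer.

Each tree node contributes one pattern, which depends only on that node and its label. For a leaf with bit 0, we use the origin. There are $k+2$ further patterns, which are fixed. Since $D\le(S/\varepsilon)^{4/3}$, both the number of patterns and the dimension are at most $D^k\le(S/\varepsilon)^{\varepsilon^{-1/3}}\le m$. Pad the list to length $m$ with copies of the origin. Then permute it uniformly at random, independently of the labels.

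Suppose that the algorithm makes fewer than $m\varepsilon^{-1/3}/100$ reads. Because $J\ge\varepsilon^{-1/3}/24$ and $\lfloor m/3\rfloor\ge m/4$, its reads split into $J$ consecutive blocks, each of length at most $m/3$. Fix $\omega$ and the permutation, and let $A_j$ be the set of nodes read in block $j$. The states at the ends of the blocks form a protocol as in Section 3.2.

It remains to bound the average of $\pi$. Fix $\omega$ and the pointer path, and reveal the positions of its $k-1$ internal nodes in order. While fewer than $J$ gates have appeared, the next node is a gate with conditional probability at least $1-(m/3)/(m-k)\ge1/2$. Comparison with a binomial variable and Hoeffding's inequality give

$$\mathbb E\pi\le e^{-(k-1)/8}<1/10.$$

Our parameters also give $Jn/D\le1/50$ and $(J+1)\tau\le0.3/\sqrt{240}<1/50$. By Lemma 3, the average success probability is at most $0.64<2/3$, a contradiction. ∎

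### 3.4 One-Class L2-SVM with the Gaussian Kernel

The hard instances also arise in the kernel setting of the CVM. Give the same patterns to a one-class L2-SVM with kernel $\exp(-\|x-x'\|^2/\beta)$ and penalty $C$. Write $d_{ij}=\|x_i-x_j\|^2\le9$. After multiplication by $\beta/2$, the squared distances in the associated MEB problem are

$$\beta(1-e^{-d_{ij}/\beta})+\beta/C,\qquad i\ne j.$$

If $\beta\ge41/\varepsilon$ and $C\ge\beta/\varepsilon$, these differ from $d_{ij}$ by at most $\varepsilon$. By (1), each squared radius in (7) changes by at most $\varepsilon/2$. Both are at least 2, so their ratio still exceeds $(1+\varepsilon)^2$. Theorem 1 therefore holds for this kernel MEB problem too.

## 4. Averaged Core Vector Machine

If a scan adds *all* violators to the core set, no pattern can be a violator in two different scans. Averaging the centers then dilutes every violation. The difficulty is that a scan may find too many violators to store. We prevent this by sampling between scans.

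### 4.1 Detailed Procedure

Given $0<\varepsilon\le1$, let $L$ be the least integer with $8^{-L}\le\varepsilon/2$.

1. Initialize $Q$ with $x_1$ and the pattern furthest from it.
2. For stages $\ell=1,\dots,L$, use the tolerance $\theta_\ell=8^{-\ell}/6$. Repeat the following random choice until the stage has made $T_\ell=2^{\ell+3}$ scans.
   - *Sample*, with probability $m/(m+1)$. Read a uniformly random pattern. If it is a violator, add it to $Q$ and recompute the MEB.
   - *Scan*, with probability $1/(m+1)$. Read all patterns, and record the current center $c_j$ and the largest excess $v_j$. If $v_j=0$, return the current ball, which is exact. Otherwise, add all violators and one furthest pattern to $Q$, and recompute the MEB.
3. Return $B(\bar c,(1+\varepsilon)R)$, where $R$ is the final radius and, summing over the scans of the last stage,

$$\bar c=\frac1\Lambda\sum_j\frac{c_j}{v_j},\qquad\Lambda=\sum_j\frac1{v_j}.\tag{8}$$

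Every center is a convex combination of core vectors, so the procedure needs only kernel evaluations.

**Theorem 2.** *On every data set, the averaged CVM returns a $(1+\varepsilon)$-approximation. Its reading order is independent of the data. In expectation, it makes at most $83\,m\varepsilon^{-1/3}$ reads and stores $O(1/\varepsilon)$ core vectors.*

### 4.2 Convergence

We show by induction that $g\le8^{-\ell}$ after stage $\ell$. This is clear for $\ell=0$. In stage $\ell$, let $f_j$ be the excess function at the $j$th scan, and define $\bar c$ and $\Lambda$ by (8) for this stage.

If $f_j(x)>3\theta_\ell$, then $x$ is added at scan $j$ and has nonpositive excess afterwards. For each $x$, this happens for at most one $j$. Let $R$ be the radius at the end of the stage. As the radii never decrease and $f_j(x)\le v_j$, convexity gives

$$\|x-\bar c\|^2\le R^2+\frac1\Lambda\sum_j\frac{f_j(x)}{v_j}\le R^2+3\theta_\ell+\frac1\Lambda.\tag{9}$$

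Each scan adds a furthest pattern. Lemma 1 and the induction hypothesis thus give $\sum_jv_j^2\le16\cdot8^{1-\ell}$. By Hölder's inequality, $T_\ell\le(\sum_jv_j^2)^{1/3}\Lambda^{2/3}$, and so

$$\frac1\Lambda\le\frac{4\cdot8^{(1-\ell)/2}}{T_\ell^{3/2}}=\frac{8^{-\ell}}2.$$

Substituting in (9),

$$1=R_*^2\le\max_{x\in P}\|x-\bar c\|^2\le R^2+8^{-\ell},$$

which completes the induction. For $\ell=L$, the right side is at most $R^2+\varepsilon/2\le(1+\varepsilon)^2R^2$, because $R\ge1/2$. The returned ball therefore contains $P$.

### 4.3 Read and Space Complexities

Since $8^L<16/\varepsilon$, there are fewer than $2^{L+4}<41\varepsilon^{-1/3}$ scans. Each is preceded by $m$ samples on average. Including the initialization, the expected number of reads is at most $m+82m\varepsilon^{-1/3}$.

By (3), sampling adds at most $64\cdot8^{1-\ell}/\theta_\ell^2=O(8^\ell)$ patterns in stage $\ell$, and hence $O(1/\varepsilon)$ in total. Now consider any step at which there are $\nu$ violators. Given the history, the expected numbers of violators added at this step by sampling and by scanning are

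$$\frac m{m+1}\cdot\frac\nu m\qquad\text{and}\qquad\frac1{m+1}\cdot\nu.$$

These are equal. Summing over all steps, the scans also add $O(1/\varepsilon)$ violators in expectation. The furthest patterns contribute only $O(\varepsilon^{-1/3})$ more. This proves Theorem 2. ∎

To compare with Theorem 1, abort the run when either cost exceeds six times the bound on its expectation. By Markov's inequality, it still succeeds with probability at least $2/3$. All centers and weights can be recomputed from the ordered core set, the places in it where scans occurred, and the furthest pattern of each scan. On patterns described by $O(\log m)$ bits, such as those of Section 3.3, the state thus needs $O(\varepsilon^{-1}\log(m/\varepsilon))$ bits. For $\varepsilon\le10^{-6}$ and all sufficiently large $m$, this lies within the range of Theorem 1. **The optimal number of oblivious reads is then $\Theta(m\varepsilon^{-1/3})$, with absolute constants.**

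The number of core vectors is also optimal, by the usual simplex example. A convex combination of $t<m$ of $m$ orthonormal patterns has squared distance at least $1+1/t$ from the others, while $R_*<1$. It can be the center of a $(1+\varepsilon)$-approximation only if $t\ge1/(3\varepsilon)$.

## 5. The Original Probabilistic Speedup

The *sampled CVM* has a sample size $s$ and a tolerance $\theta$. After the initialization of Section 2.1, each iteration draws $s$ independent uniform patterns. If the furthest of them is a violator, it is added and the MEB is recomputed. Tsang et al. (2005) use $s=59$ and $\theta=\varepsilon$, and stop when a few samples contain no violator. We let the process continue, and count the reads after initialization until it first achieves a given guarantee.

**Theorem 3.** *Let $0<\theta\le\varepsilon\le1/100$ and $s\ge1$.*

*(a) If $\theta\le\varepsilon/6$, the radius becomes an $\varepsilon$-estimate after $O(m\varepsilon^{-1/3}+s\theta^{-2})$ expected reads.*

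*(b) The ball $B(c,(1+\varepsilon)R)$ first contains $P$ after $O(m(\varepsilon^{-1/2}+\theta\varepsilon^{-2})+s\theta^{-2})$ expected reads.*

*(c) For every $m\ge1/\varepsilon$, there are a data set and a starting point for which the event in (b) takes $\Omega(m(\varepsilon^{-1/2}+\theta\varepsilon^{-2}))$ expected reads.*

By (3), the sampled CVM stores $O(\theta^{-2})$ patterns. Theorem 1 therefore shows that (a) is optimal for $\varepsilon\le10^{-6}$ and sufficiently large $m$.

### 5.1 Convergence of the Radius

Call an iteration *heavy* if it starts with more than $m/(2s)$ violators, and *light* otherwise. A heavy iteration adds a pattern with probability at least $1-e^{-1/2}>1/3$. By (3), the expected number of heavy iterations in the whole run is at most $192/\theta^2$.

In a light iteration, any given violator is the only violator drawn with probability at least

$$\frac sm\Big(1-\frac1{2s}\Big)^{s-1}\ge\frac s{2m}=:p.$$

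It is then added to the core set.

Fix optimal weights $\alpha^*$ for $P$. Let $W$ be the total $\alpha^*$-weight of the patterns outside $Q$, and $w$ that of the violators. Let $v$ be the largest excess, and put $h=g-3\theta$. Applying (2) to $P$ with $y=c$ gives $g\le\sum_i\alpha_i^*f(x_i)\le3\theta+wv$, that is,

$$h\le wv.\tag{10}$$

Thus either the violators carry much weight, which can enter the core set only once, or some violator has a large excess. To combine the two cases, fix $0<\eta\le1$, put $A=\eta^{-1/3}$, and define

$$\Phi=AW+\psi(h),\qquad\psi(h)=\begin{cases}0,&h\le\eta,\\[2pt]1+\dfrac{16}{A^2}\Big(\dfrac1\eta-\dfrac1h\Big),&h>\eta.\end{cases}$$

Neither term ever increases, and $0\le\Phi\le18A$.

Consider a light iteration with $h>\eta$. By (10), violators exist, so a furthest pattern is one of them. The term $AW$ falls by at least $pAw$ in expectation. With probability at least $p$, a furthest pattern is added, and $h$ falls by at least $v^2/16$. In that event, either $h$ becomes at most $\eta$ and $\psi$ falls by at least 1, or $\psi$ falls by at least $v^2/(Ah)^2\ge(Aw)^{-2}$. The expected decrease of $\Phi$ is therefore at least

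$$p\big(Aw+\min\{1,(Aw)^{-2}\}\big)\ge p.$$

There are thus at most $18A/p$ such iterations in expectation. Each iteration makes $s$ reads, so the expected number of reads until $g\le3\theta+\eta$ is at most

$$36\,m\eta^{-1/3}+192\,s\theta^{-2}.\tag{11}$$

Taking $\eta=\varepsilon/2$ and $\theta\le\varepsilon/6$ gives $R^2\ge1-\varepsilon\ge(1+\varepsilon)^{-2}$. This proves (a).

### 5.2 Convergence of the Ball

First apply (11) with $\eta=\varepsilon^{3/2}$, after which $g\le3\theta+\varepsilon^{3/2}$. As long as $B(c,(1+\varepsilon)R)$ does not contain $P$, a furthest pattern is a violator with excess above $\varepsilon/2$. By Lemma 1, each light iteration then lowers the gap by at least $p\varepsilon^2/64$ in expectation. These iterations cost at most $128m(3\theta+\varepsilon^{3/2})/\varepsilon^2$ expected reads. The heavy iterations have already been counted, so (b) follows.

### 5.3 A Chain of Violators

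For (c), we construct a data set with exactly one violator at a time. Put

$$y=4\varepsilon,\qquad k=\Big\lfloor\max\Big\{\frac1{\sqrt{6\varepsilon}},\frac\theta{16\varepsilon^2}\Big\}\Big\rfloor,\qquad\mu=y+\sqrt{1+y^2}.$$

Then $4\le k\le1/(16\varepsilon)$ and $\mu^2-1=2\mu y$. Choose $a>b>0$ with $a-b=\theta/y$ and $a^2+b^2=1+2\theta$. Since $\theta/y\le1/4$, these exist and satisfy $1/\sqrt2<a<1<\mu$. With orthonormal $e_0,\dots,e_k$, take the patterns

$$\pm e_0,\qquad x_1=\mu e_1,\qquad x_j=ae_j-be_{j-1}\quad(2\le j\le k),$$

and pad with copies of the origin. Starting from $e_0$, the initial core set is $\{\pm e_0\}$.

We claim that $Q_t=\{\pm e_0,x_1,\dots,x_t\}$ has center $c_t=y(e_1+\dots+e_t)$ and squared radius $R_t^2=1+ty^2\le1+\varepsilon$. The excess relative to this ball is $f(x)=\|x\|^2-1-2\langle x,c_t\rangle$, which vanishes on $Q_t$. It thus suffices to show that $c_t$ lies in the convex hull of $Q_t$.

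Set $\alpha_{t+1}=0$ and $\alpha_j=(y+b\alpha_{j+1})/a$ for $j=t,\dots,1$, with $\mu$ in place of $a$ when $j=1$. Then $c_t=\sum_{j\le t}\alpha_jx_j$. Summing a geometric series gives $0\le\alpha_j\le y\min\{k/a,\,1/(a-b)\}$. Hence

$$\sum_j\alpha_j\le\min\{4\sqrt2\,\varepsilon k^2,\ 16\varepsilon^2k/\theta\}\le1.$$

Dividing the remaining weight equally between $\pm e_0$ proves the claim.

For $t<k$, the next pattern has $f(x_{t+1})\ge2ay>5\varepsilon>(2\varepsilon+\varepsilon^2)R_t^2$. It lies outside $B(c_t,(1+\varepsilon)R_t)$. Every later $x_j$ has excess exactly $2\theta$ and is not a violator, and neither is the origin. The algorithm must therefore draw $x_1,\dots,x_k$ in turn. An iteration draws the required pattern with probability at most $s/m$, so the expected number of reads is at least $km$. This proves (c). ∎

For $\theta=\varepsilon$, the event in (b) is exactly the termination condition of the CVM. On this example, meeting it takes $\Omega(m/\varepsilon)$ reads, whatever the sample size.

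## 6. Related Work

The $O(1/\varepsilon^2)$ iteration bound for adding arbitrary violators is due to Bădoiu et al. (2002), and the $O(1/\varepsilon)$ bound for furthest points to Bădoiu and Clarkson (2002). Loosli and Canu (2007) examined the practical effect of the CVM's stopping rule. Assadi et al. (2019) gave streaming algorithms for the exact CVM problem, with a number of passes that grows with the dimension.

The exponent $1/3$ is known in oracle models. Carmon et al. (2021) used a chain construction to prove an $\Omega(m\varepsilon^{-1/3})$ bound for the maximum of general smooth functions. Carmon et al. (2024) matched it for large $m$ up to logarithmic factors, and obtained time $\tilde O(md+md^{2/3}\varepsilon^{-1/3}+d/\varepsilon)$ for the MEB in $\mathbb R^d$. For hard-margin SVMs at additive accuracy $\gamma$, the deterministic matrix–vector complexity is $\tilde\Theta(\gamma^{-2/3})$ (Kornowski and Shamir, 2025; Karmarkar et al., 2026). These lower bounds limit what a query reveals. Theorem 1 reveals whole patterns, and limits the memory and reading order instead. Compared with the upper bounds, Theorem 2 has no logarithmic factors and keeps no information about patterns outside the core set.

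Lemma 3 is closest to the one-way number-on-the-forehead bound of Viola and Wigderson (2009). Chakrabarti et al. (2008) studied tree pointer jumping with the input randomly partitioned among players. In our setting the blocks of reads may overlap arbitrarily, which is why a number-on-the-forehead argument is used.

The averaged CVM also draws on earlier ideas. Adding many violators at once goes back to chunking (Vapnik, 1998). Using random samples to make the set of violators small is due to Clarkson (1995), and the counting identity in Section 4.3 is in the spirit of the sampling lemma of Gärtner and Welzl (2001). Decreasing tolerances were used by Tsang et al. (2007).

## 7. Conclusion

For small $\varepsilon$ and sufficiently large high-dimensional data sets, a small-memory algorithm with a data-independent reading order needs $\Theta(m\varepsilon^{-1/3})$ reads to approximate the MEB. The CVM's $O(m/\varepsilon)$ reads can thus be reduced by a factor of order $\varepsilon^{-2/3}$, and no further. Its own sampling heuristic, with a smaller tolerance and no early stopping, achieves this for the radius. Occasional scans and averaging achieve it for the ball.

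These optimality statements concern reads, and not arithmetic operations or kernel evaluations. Two questions remain open. One is whether the lower bound holds when $m$ is polynomial in $1/\varepsilon$. The other is whether it holds when the next pattern to read may depend on the data already seen.
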